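# GENERALIZED VARIANCE AND INVERTIBILITY OF TIME SERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

McLeod (1998) studied the divergence of the standardized generalized variance, $g(n)$, of hyperbolic decay time series and noted that such series need not be invertible. These two properties are shown to be linked. For every real, stationary, purely nondeterministic series, the inverted form based on $n$ observations recovers the innovation with relative mean-square error at most $C\{g(n)-1\}/n$, where $C$ is an absolute constant. The bound is best possible apart from the value of $C$, and it implies mean-square invertibility whenever $g(n)=o(n)$. The noninvertible series with $g(n)=O(n)$ are characterized, and each has exactly one moving-average unit root. Every faster rate of growth admits a noninvertible series whose spectral density is bounded away from zero. For hyperbolic decay series with memory parameter $d$, $0<|d|<1/2$, the critical exponent of growth is $1+d^2$.

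## 1. INTRODUCTION

Throughout, $Z_t$, $t=0,\pm1,\ldots$, is a real, zero-mean series which is covariance stationary and purely nondeterministic. Its autocovariances are $\gamma(k)$, its spectral density is $f(\lambda)$, and its Wold representation is $Z_t=\psi(B)A_t$. Thus $\psi$ is an outer function in the Hardy space $H^2$, $\psi(0)=1$, and the innovations $A_t$ have variance $\sigma_A^2$. Write $\Pi(z)=1/\psi(z)=1-\sum\pi_kz^k$ and
$$\hat A_n=Z_n-\sum_{k=1}^{n-1}\pi_kZ_{n-k},\qquad e(n)=\sigma_A^{-2}E(\hat A_n-A_n)^2 .$$
So $e(n)$ is the relative loss from truncating the Wiener–Kolmogorov predictor. The series is called *invertible* if $e(n)\to0$, that is, if the inverted form $Z_t=A_t+\sum\pi_kZ_{t-k}$ converges in mean square. The standardized generalized variance is
$$g(n)=\sigma_A^{-2n}\det\bigl(\gamma(i-j)\bigr)_{i,j=1}^n .$$
Neither $e(n)$ nor $g(n)$ depends on scale, and we take $\sigma_A=1$ except in §5.

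McLeod (1998) proposed $g(n)\to\infty$ as a notion of long-range dependence covering both strong persistence and antipersistence. Invertibility enters that paper as a separate assumption, needed for the inverted form and for duality. The familiar sufficient conditions for invertibility concern the spectral density. Wiener and Masani (1958) required $f$ and $1/f$ to be bounded, and Masani (1960) required $f$ to be bounded and $1/f$ integrable. Wider classes of densities were given by Bloomfield (1985) and Pourahmadi (1988). Godet (2007) obtained $e(n)=O(n^{-1+\epsilon})$ for long memory series under power bounds on both the $\psi$ and the $\pi$ weights.

Theorem 3 below gives the lower bound
$$g(n)\ge 1+n\,e(n)/C$$
with no further assumption on the spectral density or the weights. The nearest earlier inequality appears to be the third Lebedev–Milin inequality (Duren, 1983, Ch. 5). It gives $\pi_n^2\le\exp\sum_{k\le n}(kc_k^2-1/k)$, where $\log\psi(z)=\sum c_kz^k$, and so controls a single weight by means of the cepstrum. Here the whole truncation error is controlled by the covariance determinant. Table I lists the resulting criteria and the examples which limit them.

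**Table I.** Growth of $g(n)$ and invertibility. The sequence $\omega(n)\to\infty$ is arbitrary.

| Class of series | Invertible whenever | Noninvertible example | Theorems |
|---|---|---|---|
| All | $g(n)=o(n)$ | $g(n)=n+1$ | 1, 3 |
| $1/f$ integrable | $g(n)=O(n)$ | $g(n)=O(n\omega(n))$ | 4, 6 |
| Hyperbolic decay, eq. (9) | $g(n)=O(n^\beta)$, $\beta<1+d^2$ | $g(n)\sim cn^{1+d^2}$ | 5 |

The first lemma collects some standard algebra. The determinant formula is of the kind used in exact likelihood calculations (Newbold, 1974). Canonical correlations of past and future are discussed by Jewell and Bloomfield (1983).

The *past* will mean the closed span of $Z_t$, $t\le0$. Let $R_t=\hat A_t-A_t$ and let $K_n$ be the covariance matrix of $R_1,\ldots,R_n$. Denote the eigenvalues of $I+K_n$ by $\mu_1\ge\cdots\ge\mu_n\ge1$ and put
$$\tau=\tau(n)=\sum_{j=1}^n(1-1/\mu_j).$$
Let $\sigma_k^2$ be the error variance of the best linear one-step predictor from $k$ observations.

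**Lemma 1.** *The numbers $1-1/\mu_j$ are the squared canonical correlations between the past and $Z_1,\ldots,Z_n$. Moreover,*
$$g(n)=\det(I+K_n),\qquad e(n)\le\mu_1(1-\sigma_{n-1}^{-2}).\tag{1}$$

**Proof.** The product of $\psi(z)$ and $1-\sum_{k<t}\pi_kz^k$ is $1+O(z^t)$, so $R_t$ lies in the past. Hence $\hat A_1,\ldots,\hat A_n$ have covariance matrix $I+K_n$. They are obtained from $Z_1,\ldots,Z_n$ by a unit lower triangular transformation. This gives the determinant and also $\sigma_{n-1}^{-2}=[(I+K_n)^{-1}]_{nn}$. Therefore
$$1-\sigma_{n-1}^{-2}=[K_n(I+K_n)^{-1}]_{nn}\ge [K_n]_{nn}/\mu_1=e(n)/\mu_1 .$$
The component of $Y=\sum c_t\hat A_t$ orthogonal to the past is $Y^\circ=\sum c_tA_t$. So the $\mu_j$ are the max–min values of $\operatorname{var}Y/\operatorname{var}Y^\circ$ on the span of $Z_1,\ldots,Z_n$, which is the first assertion. ◇

**Theorem 1.** *Let $(1-\phi B)Z_t=(1-\theta B)A_t$, where $|\phi|<1$ and $|\theta|\le1$. Then*
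$$e(n)=\theta^{2n-2}\,\frac{(\phi-\theta)^2}{1-\phi^2},\qquad g(n)=1+e(1)+\cdots+e(n).$$

**Proof.** Since $(1-\theta z)\Pi(z)=1-\phi z$, for $t\ge2$ we have $\hat A_t-\theta\hat A_{t-1}=Z_t-\phi Z_{t-1}$. So $R_t=\theta R_{t-1}$ and $K_n$ has rank at most one. Finally $e(1)=\gamma(0)-1=(\phi-\theta)^2/(1-\phi^2)$. ◇

When $\theta=1$ this series is noninvertible and $g(n)=1+ne(n)$, where $e(n)=(1-\phi)/(1+\phi)$ can be any positive number. The case $\phi=0$ is overdifferenced white noise, with $g(n)=n+1$.

## 2. GENERALIZED VARIANCE

Since $g(n)=\prod_{k<n}\sigma_k^2\ge\sigma_{n-1}^{2n}$, eq. (1) already gives $ne(n)\le g(n)\log g(n)$. To remove the logarithm we show that a large finite prediction error cannot be caused by only a few canonical correlations. The proof works at distance of order $1/n$ from the unit circle, with a Blaschke product formed from orthogonal polynomials. Bessonov and Denisov (2021) used this setting, with a different entropy function, to study pointwise convergence of those polynomials.

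**Lemma 2.** *Let $H$ be harmonic and $b$ analytic in the unit disc, with $|b|<1$. Suppose that $L=H-\log(1-|b|^2)$ is nonnegative. Then for $w,w'$ in the disc,*
$$L(w)\le M\{L(w')+\log M\},\qquad M=8+\frac{8|w-w'|^2}{(1-|w|^2)(1-|w'|^2)} .$$

**Proof.** The statement is invariant under automorphisms of the disc. So take $w'=0$ and $|w|=t$, giving $M=8/(1-t^2)$. With $\rho=(1+t)/2$, both $(1+\rho)/(1-\rho)$ and $(\rho+t)/(\rho-t)$ are at most $M$.

By Schwarz's lemma, $b=(b(0)+s)/(1+\overline{b(0)}s)$ with $|s(z)|\le|z|$. Hence
$$\frac{1-|b(z)|^2}{1-|b(0)|^2}=\frac{1-|s(z)|^2}{|1+\overline{b(0)}s(z)|^2}\ge\frac{1-|z|}{1+|z|}\ge\frac1M,\qquad |z|\le\rho .$$
So the harmonic function $H-\log(1-|b(0)|^2)+\log M$ is at least $L\ge0$ on $|z|\le\rho$. Its value at the origin is $L(0)+\log M$, and Harnack's inequality completes the proof. ◇

**Theorem 2.** *There is an absolute constant $C_1$ such that for all $n\ge1$,*
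$$n(1-\sigma_{n-1}^{-2})\le C_1\tau(1+\tau)^3 .$$

**Proof.** The left side is less than $n$, so we may assume $\tau<n/32$.

Identify $A_{n-j}$ with $z^j$ in $H^2$, so that $Z_{n-j}$ corresponds to $z^j\psi$. Let $P$ and $Q$ be the orthogonal projections onto the spans of $\{z^j\psi\}_{j<n}$ and $\{z^j\}_{j<n}$. Since $\operatorname{cov}(A_s,\hat A_t)=\delta_{st}$ for $s,t\ge1$,
$$\operatorname{tr}PQ=\operatorname{tr}(I+K_n)^{-1}=n-\tau,\qquad \operatorname{tr}(Q-P)^2=2\tau.\tag{2}$$

Let $k_w(z)=(1-|w|^2)^{1/2}/(1-\bar wz)$, which is a unit vector, and put $\Omega(w)=\langle Pk_w,k_w\rangle\le1$. Let $\varphi_j$ be the orthonormal polynomials for $f(\lambda)d\lambda$ and $\varphi_j^*$ their reversals. The functions $\psi\varphi_j$, $j<n$, are an orthonormal basis of the range of $P$. The Christoffel–Darboux formula (Simon, 2005, §2.2) gives
$$\Omega(w)=(1-|w|^2)|\psi(w)|^2\sum_{j<n}|\varphi_j(w)|^2=|\psi(w)\varphi^*_{n-1}(w)|^2\,(1-|b(w)|^2).\tag{3}$$
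Here $b(w)=w\varphi_{n-1}(w)/\varphi_{n-1}^*(w)$ is a Blaschke product of degree $n$. The function $\psi\varphi_{n-1}^*$ has no zeros in the disc and equals $1/\sigma_{n-1}$ at the origin. Thus Lemma 2 applies to $L=-\log\Omega$.

Take $r^2=n/(n+1)$ and let $\operatorname{av}$ denote the average over $|w|=r$. On this circle $\langle Qk_w,k_w\rangle=1-r^{2n}$. Call this number $\Omega_0$, so that $1/2\le\Omega_0<1$, and put $u=1-\Omega/\Omega_0$. For any bounded operator $T$,
$$\operatorname{av}\langle Tk_w,k_w\rangle=(1-r^2)\sum_{j\ge0}r^{2j}\langle Tz^j,z^j\rangle .$$
The first $n$ diagonal entries of $Q-P$ are nonnegative with sum $\tau$, and the others are nonpositive. Also $(\Omega_0-\Omega)^2\le\langle(Q-P)^2k_w,k_w\rangle$. So by (2),
$$\operatorname{av}u\le2\tau/n,\qquad \operatorname{av}u^2\le8\tau/n.\tag{4}$$

We now estimate $\operatorname{av}\{-\log(1-u)\}$ from both sides. For a Blaschke factor with zero $a$, the average of the log modulus is $\log\max(r,|a|)\ge\log r$. Two applications of Jensen's inequality give $\operatorname{av}|b|^2\ge r^{2n}$ and then $\operatorname{av}\log(1-|b|^2)\le\log\Omega_0$. By (3) and the mean value property,
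$$\operatorname{av}\{-\log(1-u)\}\ge\log\sigma_{n-1}^2\ge1-\sigma_{n-1}^{-2}.\tag{5}$$

Let $E$ be the open subset of the circle where $u>1/2$. By (4) its normalized measure is at most $32\tau/n<1$. So each $w\in E$ lies within distance $32\pi\tau/n$ of a point $w'$ of the circle outside $E$, and there $L(w')\le\log4$. For this pair, $M\le8+8(64\pi\tau)^2$. Lemma 2 gives
$$-\log(1-u)\le L\le C_0(1+\tau)^3\quad\text{on }E,$$
with $C_0$ absolute. Outside $E$ we have $-\log(1-u)\le u+u^2$, while on $E$ the quantity $u+u^2$ is positive. Hence by (4),
$$\operatorname{av}\{-\log(1-u)\}\le10\tau/n+32C_0\tau(1+\tau)^3/n .$$
Comparison with (5) proves the theorem. ◇

**Theorem 3.** *There is an absolute constant $C$ such that for every series $Z_t$ and all $n\ge1$,*
$$g(n)\ge1+n\,e(n)/C.\tag{6}$$
*In particular, $Z_t$ is invertible if $g(n)=o(n)$.*

**Proof.** By Lemma 1 and Theorem 2,
$$ne(n)\le C_1\mu_1\tau(1+\tau)^3.\tag{7}$$
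Since $\log\mu_j\ge1-1/\mu_j$, we have $g(n)\ge\exp(\tau)$ and $g(n)/\mu_1\ge\exp(\tau-1)$. Consequently
$$ne(n)\le C_1\,g(n)\,\tau(1+\tau)^3\exp(1-\tau).\tag{8}$$
Now $\tau(1+\tau)^3\exp(-\tau)$ is at most a constant multiple of $1-\exp(-\tau)$, and $1-\exp(-\tau)\le1-1/g(n)$. ◇

Theorem 1 shows that (6) is sharp, up to $C$, for every $n$ and every value of $g(n)$. The absence of zeros of $\psi$ is essential. With $\psi(z)=1-\theta z$ and $\theta>1$, the same algebra gives $[K_n]_{nn}=\theta^{2n}$ and $\det(I+K_n)=O(\theta^{2n})$, so the factor $n$ is lost.

## 3. OVERDIFFERENCED TIME SERIES

The extra factor in (8) makes it possible to settle the boundary case $g(n)=O(n)$. For a real integrable function $V$ with Fourier coefficients $V_k$, let $\mathcal D(V)=\sum_{k\ge1}k|V_k|^2$. Two classical results are needed.

The strong Szegő theorem, in Ibragimov's form (Simon, 2005, Ch. 6), states that if $\mathcal D(V)<\infty$, then $\exp V$ is integrable and its standardized generalized variance increases to $\exp\mathcal D(V)$.

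The theorem of Ibragimov and Solev (see Ibragimov and Rozanov, 1978, Ch. IV) states that the squared canonical correlations between past and future have a finite sum, that is $\sup\tau(n)<\infty$, if and only if $f(\lambda)=|\Theta(e^{i\lambda})|^2\exp V(\lambda)$. Here $\mathcal D(V)<\infty$ and $\Theta$ is a polynomial with all its zeros on the unit circle.

**Theorem 4.** *The series $Z_t$ is noninvertible and has $g(n)=O(n)$ if and only if*
$$Z_t=X_t-\theta X_{t-1},\qquad\theta=\pm1,$$
*where $X_t$ is a stationary, purely nondeterministic series with bounded standardized generalized variance, and the sums $s_n=1-\sum_{k=1}^n\pi_k^X\theta^k$ formed from its $\pi$ weights are bounded and do not tend to zero. In particular, $Z_t$ is invertible if $g(n)=O(n)$ and $1/f$ is integrable.*

**Proof.** Suppose that $g(n)=O(n)$ and $e(n)\not\to0$. The sequence $\tau(n)$ is nondecreasing by eigenvalue interlacing. By (8) it must be bounded, so $f=|\Theta|^2\exp V$ as above, with $\Theta(0)=1$.

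Since $f$ is even, the function $\log|\Theta(e^{i\lambda})/\Theta(e^{-i\lambda})|$ has finite $\mathcal D$. Its $k$th Fourier coefficient has the form $k^{-1}\sum m_j\zeta_j^k$, with finitely many distinct unimodular $\zeta_j$. The mean square over $k$ of this exponential sum is $\sum|m_j|^2$, so all $m_j$ vanish. Thus $\Theta$ has real coefficients. Then $Z_t=\Theta(B)X_t$, where $X_t$ has innovations $A_t$, outer function $\psi/\Theta$ and bounded $g_X(n)$.

Let $m$ be the degree of $\Theta$. Theorem 3 excludes $m=0$. Both $\Theta$ and its reversal are outer. So the past of $Z_t$ is spanned by $X_t$, $t\le0$, and by time reversal the closed span of $Z_t$, $t\ge1$, is that of $X_t$, $t\ge1-m$. If $m\ge2$, both spaces contain $X_0$ and $X_{-1}$. The second canonical correlation then tends to one, so $\mu_2\to\infty$ and $\mu_1\le g(n)/\mu_2=o(n)$. By (7) this would give $e(n)\to0$. Hence $m=1$ and $\Theta(z)=1-\theta z$ with $\theta=\pm1$.

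It remains to examine $Z_t=X_t-\theta X_{t-1}$ when $g_X(n)$ is bounded. Multiplying both series by $\theta^t$, we may take $\theta=1$. Then $\Pi(z)=\sum s_kz^k$, and summation by parts gives
$$R_t=R_t^X-s_{t-1}X_0 .$$
Now $\sum_{t\le n}e_X(t)=\operatorname{tr}K_n^X\le g_X(n)-1$ is bounded. Therefore
$$e(t)^{1/2}=|s_{t-1}|\,\gamma_X(0)^{1/2}+o(1),$$
and $Z_t$ is invertible exactly when $s_n\to0$. If $g(n)=O(n)$, then $e(n)$ is bounded by (6), and so is $s_n$.

Conversely, let $s_n$ be bounded and put $s=(s_0,\ldots,s_{n-1})'$. Then $K_n\le2K_n^X+2\gamma_X(0)ss'$, so
$$g(n)\le\exp(2\operatorname{tr}K_n^X)\,\{1+2\gamma_X(0)s's\}=O(n).$$
Finally, if $1/f$ is integrable, then the outer function $\Pi$ belongs to $H^2$, which forces $s_n\to0$. ◇

## 4. HYPERBOLIC DECAY

Let $0<|d|<1/2$, so that the decay parameter of McLeod (1998) is $\alpha=1-2d$. Hyperbolic decay may be defined by $f(\lambda)\sim c_f|\lambda|^{-2d}$ as $\lambda\to0$, with $c_f>0$. It may also be defined by $\gamma(k)\sim c_\gamma k^{2d-1}$, where $c_\gamma$ has the sign of $d$ and $\sum\gamma(k)=0$ when $d<0$. These definitions are not equivalent in general (Gubner, 2005), so we assume only that
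$$F(x)=\sum_{k=-\infty}^\infty\gamma(k)x^{|k|}\sim c\,(1-x)^{-2d}\quad\text{as }x\uparrow1,\qquad c>0.\tag{9}$$
The first definition implies (9), because $F$ is the Poisson integral of $2\pi f$ and frequencies away from zero contribute $O(1-x)$. The second implies (9) by the Abelian theorem for power series, on writing $F(x)=-2\sum_{k\ge1}\gamma(k)(1-x^k)$ when $d<0$.

**Lemma 3.** *If (9) holds, then $\limsup_{x\uparrow1}\psi(x)^2/F(x)\le\cos\pi d$.*

**Proof.** Let $m_x(z)=(z+x)/(1+xz)$. On the unit circle, $h_x=|\psi\circ m_x|^2/F(x)$ has mean one. Since $\psi$ is outer, the geometric mean of $h_x$ is $\psi(x)^2/F(x)$.

Extend $F$ to the disc as $\gamma(0)+2\sum_{k\ge1}\gamma(k)z^k$. The Herglotz transform of $h_x$ is $F(m_x(z))/F(x)$, which has positive real part. By (9) it tends to $\{(1+z)/(1-z)\}^{2d}$ for real $z$, and by Vitali's theorem it does so locally uniformly in the disc. So the Fourier coefficients of $h_x$ converge to those of $\cos\pi d\,|\cot(\lambda/2)|^{2d}$, whose geometric mean is $\cos\pi d$.

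By Szegő's formula, the geometric mean of a density $h$ is the infimum of $(2\pi)^{-1}\int|p|^2h$ over polynomials with $p(0)=1$. It is therefore upper semicontinuous under this convergence. ◇

**Theorem 5.** *Let $Z_t$ satisfy (9). For every $\epsilon>0$ and all sufficiently large $n$,*
$$g(n)\ge n^{1+d^2-\epsilon}\,e(n).\tag{10}$$
*Hence $Z_t$ is invertible if $g(n)=O(n^\beta)$ for some $\beta<1+d^2$. For each $d$ there is a noninvertible series which satisfies both definitions of hyperbolic decay and has $g(n)\sim cn^{1+d^2}$.*

**Proof.** Put $y=\log\{g(n)/\mu_1\}$. Since $\tau\le1+y$, eq. (7) gives $ne(n)\le C_1g(n)(2+y)^4\exp(-y)$. For (10) it is therefore enough to show that
$$\liminf_{n\to\infty}\frac{\log(\mu_2\cdots\mu_n)}{\log n}\ge d^2.\tag{11}$$

Let $t_d(s)=\cosh(ds)/\cosh(s/2)$ and $t_0(s)=1/\cosh(s/2)$. Their Fourier transforms are
$$\hat t_0(\xi)=\frac{2\pi}{\cosh\pi\xi},\qquad \hat t_d(\xi)=\cos\pi d\;\kappa(\xi)\,\hat t_0(\xi),\qquad \kappa(\xi)=\Bigl(1-\frac{\sin^2\pi d}{\cosh^2\pi\xi}\Bigr)^{-1}.$$
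The integral $(2\pi)^{-1}\int\log\kappa(\xi)\,d\xi$ equals $d^2$. Indeed it vanishes at $d=0$, and its derivative with respect to $d$ is
$$\int_{-\infty}^\infty\frac{\sin2\pi d}{\cosh2\pi\xi+\cos2\pi d}\,d\xi=2d .$$

Fix $\Delta>0$. Let $T_d$ and $T_0$ be the $N\times N$ Toeplitz matrices with entries $t_d((i-j)\Delta)$ and $t_0((i-j)\Delta)$. By Poisson summation, $T_d$ has the continuous positive symbol
$$u_d(\lambda)=\Delta^{-1}\sum_m\hat t_d\bigl((\lambda+2\pi m)/\Delta\bigr),$$
and similarly for $T_0$. So the eigenvalues of both matrices are bounded away from zero and infinity, uniformly in $N$. Szegő's first limit theorem (Grenander and Szegő, 1984, §5.2) gives
$$\frac1N\log\frac{\det T_d}{\det(\cos\pi d\;T_0)}\to J(\Delta)=\frac1{2\pi}\int_{-\pi}^\pi\log\frac{u_d(\lambda)}{\cos\pi d\;u_0(\lambda)}\,d\lambda .$$
The integrand is nonnegative, and its value at $\lambda=\Delta\xi$ tends to $\log\kappa(\xi)$ as $\Delta\to0$. By Fatou's lemma,
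$$\liminf_{\Delta\to0}J(\Delta)/\Delta\ge d^2.\tag{12}$$

Now let $x_j=\tanh(j\Delta/2)$, $j\ge1$, and
$$Y_j=\Bigl\{\frac{1-x_j^2}{F(x_j)}\Bigr\}^{1/2}\sum_{t\ge1}x_j^{t-1}Z_t .$$
The unnormalized sums have covariances $\{F(x_i)+F(x_j)\}/\{2(1-x_ix_j)\}$. Their components orthogonal to the past are $\psi(x_j)\sum_{t\ge1}x_j^{t-1}A_t$. So, with $D_j=\psi(x_j)/F(x_j)^{1/2}$,
$$\operatorname{cov}(Y_i,Y_j)=t_0((i-j)\Delta)\cosh\Bigl\{\tfrac12\log\frac{F(x_i)}{F(x_j)}\Bigr\},\qquad \operatorname{cov}(Y_i^\circ,Y_j^\circ)=D_iD_j\,t_0((i-j)\Delta).$$
By (9), the ratio of the first covariance to $t_d((i-j)\Delta)$ tends to one uniformly as $\min(i,j)\to\infty$.

Fix $\eta\in(0,1)$. Since $\sum_kt_d(k\Delta)<\infty$, there is a $j_0$ such that any block of consecutive $Y_j$ with $j>j_0$ has covariance matrix at least $e^{-\eta}T_d$. By Lemma 3 we may also assume $D_j^2\le e^\eta\cos\pi d$ for $j>j_0$. Choose $\delta>0$ so that $\delta I\le(e^{2\eta}-e^\eta)\cos\pi d\;T_0$ for all $N$.

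Take the $N$ indices with $j_0<j\le(1-\eta)\Delta^{-1}\log n$ and truncate each $Y_j$ at $t=n$. The truncation errors have norm $O(n\exp(-n^\eta))$. So for large $n$, the covariance matrices of the truncated variables and of their components orthogonal to the past satisfy
$$\Sigma\ge e^{-2\eta}T_d,\qquad\Sigma^\circ\le DT_0D+\delta I,$$
where $D=\operatorname{diag}(D_j)$. Let $\nu_1\ge\cdots\ge\nu_N$ be the eigenvalues of $(DT_0D+\delta I)^{-1}e^{-2\eta}T_d$. The max–min description in Lemma 1 gives $\mu_j\ge\nu_j$ for $j\le N$. Also $\nu_1\le\max u_d/\delta$ is bounded.

Expansion in principal minors shows that $\det(DT_0D+\delta I)$ is nondecreasing in each $D_j^2$. It is therefore at most $\det(e^{2\eta}\cos\pi d\;T_0)$. Since every $\mu_j\ge1$,
$$\log(\mu_2\cdots\mu_n)\ge\log(\nu_2\cdots\nu_N)\ge N\{J(\Delta)-4\eta+o(1)\}.$$
Here $N\sim(1-\eta)\Delta^{-1}\log n$. Letting $\eta\to0$ and then using (12) proves (11).

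For the example take $Z_t=(1+B)(1-B)^{-d}A_t$. Its autocovariances at large lags, and its spectral density near zero, are asymptotically four times those of fractionally differenced white noise. The coefficients of $(1-z)^d/(1+z)$ tend to $2^d$ in absolute value, so the inverted form diverges. Widom (1973) proved that a density $\prod|e^{i\lambda}-\zeta_j|^{2a_j}$, with distinct unimodular $\zeta_j$ and $a_j>-1/2$, has $g(n)\sim cn^{\sum a_j^2}$ with $c>0$. The exponent in this case is $1+d^2$. ◇

## 5. DUALITY

The dual of $Z_t$ has spectral density proportional to $1/f$, and so exists when $1/f$ is integrable. None of the noninvertible series found so far has a dual. We now construct series which do, at an arbitrarily small extra cost in generalized variance. The construction adapts Fejér's polynomials for a divergent Fourier series (Zygmund, 1968, Ch. VIII), and adds narrow spectral peaks at the point of divergence.

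Write $g_h$ and $e_h$ when the spectral density is $h/(2\pi)$, and let $\|\cdot\|_1$ refer to $d\lambda/(2\pi)$. Among densities $h\ge1$, convergence in $L^1$ implies convergence of $\log h$ in $L^1$, and hence of $\sigma_A^2$ and each $\pi_k$. So for fixed $n$, both $g_h(n)$ and $e_h(n)$ are $L^1$-continuous on this class. Let $p_r(\lambda)=(1-r^2)/|1-re^{i\lambda}|^2$, $0<r<1$.

**Lemma 4.** *If $h\ge2$ is even and integrable and $0<\epsilon\le1$, then $g_{h+\epsilon p_r}(n)\le2n\,g_{h-1}(n)$.*

**Proof.** For a Gaussian series, $\frac12\log g(n)$ is the mutual information between the past and the next $n$ observations. Information is additive over independent series, and it cannot increase when two series are replaced by their sum. Hence
$$g_{h_1+h_2}(n)\le g_{h_1}(n)\,g_{h_2}(n).\tag{13}$$
Take $h_1=h-1$ and $h_2=1+\epsilon p_r$. The latter is an ARMA(1,1) density with variance $1+\epsilon$ and $\sigma_A^2\ge1$. So $e_{h_2}(1)\le\epsilon$, and Theorem 1 gives $g_{h_2}(n)\le1+\epsilon n\le2n$. ◇

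Fix $d\in[0,1/2)$ and a sequence $\omega(n)\ge2$ tending to infinity. Put $w(\lambda)=|1+e^{i\lambda}|^{-2d}$. Call $h$ *admissible* if it is even and Lipschitz on the circle, $\min h>2$, and $g_h(n)<n\omega(n)$ for all $n$.

**Lemma 5.** *Let $h$ be admissible, $0<\eta<1$ and $\Xi>0$. There is an admissible $\tilde h$ such that $\|\tilde h-h\|_1<\eta$, $|\tilde h-h|<\eta$ for $\pi/2\le|\lambda|\le\pi$, and $e_{\tilde h+w}(n)>\Xi$ for some $n$.*

**Proof.** By the strong Szegő theorem, $G_0=\sup_ng_{h-1}(n)$ is finite. Choose $N_0$ so that $\omega(n)>4G_0$ for $n\ge N_0$. By continuity we may reduce $\eta$ so that every density which is at least 2, and within $\eta$ of $h$ in $L^1$, has $g(n)<n\omega(n)$ for $n<N_0$. Put $\epsilon=\eta/2$.

For $a>0$ and integers $\ell,\Lambda\ge2$, let $m=\Lambda\ell$ and
$$v(z)=a\sum_{k=\ell}^{m-1}\frac{z^{m-k}-z^{m+k}}{k}=\sum v_jz^j,\qquad q(z)=\frac{(1+z)^2}{4}.$$
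The partial sums of $\sum k^{-1}\sin k\lambda$ are uniformly bounded. So $|v|\le c_0a$ on the closed disc, with $c_0$ absolute. Also
$$\sum v_j^2\le4a^2/\ell,\qquad\sum jv_j^2\le8a^2\Lambda.\tag{14}$$

Define the even function $h'$ by
$$h'+w=(h+w)\,|1+qv|^{-2}.$$
Then $h'(\lambda)=\Phi(\lambda,v(e^{i\lambda}))$, where
$$\Phi(\lambda,\xi)=h-(h+w)\frac{2\operatorname{Re}(q\xi)+|q\xi|^2}{|1+q\xi|^2}.$$
Since $wq$ is Lipschitz, $\Phi$ is jointly Lipschitz for $|\xi|\le1/2$, and $\Phi(\lambda,0)=h(\lambda)$. Fix $a$ so small that, for all $\ell$ and $\Lambda$, we have $|v|\le1/2$ and $|h'-h|<\min(\eta/2,\ \min h-2)$.

Let $\Pi$ and $\sigma_A^2$ belong to the density $h+w$. This density is $w$ times the positive Hölder continuous function $1+h/w$. By Privalov's theorem on conjugate functions, $\Pi$ is $(1+z)^d$ times a zero-free Hölder continuous function on the closed disc. So the Taylor series of $\Pi$ and of $q\Pi$ both converge at $z=1$ to $\Pi(1)\ne0$. Denote their partial sums there by $s_k$ and $s_k'$.

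The density $h'+w$ has the same innovation variance as $h+w$, and its inverted form has generating function $\Pi(1+qv)$. The sum of the coefficients of this function up to degree $m$ is
$$S=s_m+a\sum_{k=\ell}^{m-1}\frac{s_k'}{k}\ \to\ \Pi(1)(1+a\log\Lambda)\quad\text{as }\ell\to\infty .$$
Fix $\Lambda$ so large that $\epsilon S^2/\sigma_A^2>\Xi+1$ for all large $\ell$.

Douglas's formula states that
$$\sum_{k=-\infty}^\infty|k||V_k|^2=\frac1{4\pi^2}\iint\frac{|V(\lambda)-V(\lambda')|^2}{|e^{i\lambda}-e^{i\lambda'}|^2}\,d\lambda\,d\lambda' .$$
With the Lipschitz property of $\Phi$ and (14), it shows that $\mathcal D(\log(h'-1))$ is bounded uniformly in $\ell$. So $g_{h'-1}(n)\le G_1$ for some $G_1$ independent of $n$ and $\ell$. Choose $N_1\ge N_0$ so that $\omega(n)>2G_1$ for $n\ge N_1$. By (14), $\|h'-h\|_1\to0$ as $\ell\to\infty$. We can therefore fix $\ell$ so that $g_{h'-1}(n)\le2G_0$ for $n<N_1$ and $\epsilon S^2/\sigma_A^2>\Xi+1$.

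Now put $\tilde h=h'+\epsilon p_r$. Both bounds on $\tilde h-h$ hold, since $\|p_r\|_1=1$ and $p_r\le1$ for $|\lambda|\ge\pi/2$. The inequality $g_{\tilde h}(n)<n\omega(n)$ holds for $n<N_0$ by the choice of $\eta$. It holds for $N_0\le n<N_1$ and for $n\ge N_1$ by Lemma 4. So $\tilde h$ is admissible for every $r$.

Finally, let $r\to1$. We have $0\le\log(\tilde h+w)-\log(h'+w)\le p_r^{1/2}$, and $p_r^{1/2}\to0$ in $L^1$. So the innovation variance $\tilde\sigma_A^2$ and the weights $\tilde\pi_k$ of $\tilde h+w$ converge to those of $h'+w$. Hence
$$1+e_{\tilde h+w}(m+1)\ge\frac{\epsilon}{2\pi\tilde\sigma_A^2}\int_{-\pi}^{\pi}\Bigl|1-\sum_{k=1}^m\tilde\pi_ke^{ik\lambda}\Bigr|^2p_r(\lambda)\,d\lambda\ \to\ \frac{\epsilon S^2}{\sigma_A^2}.$$
Any $r$ close enough to one will serve. ◇

**Theorem 6.** *Let $0\le d<1/2$ and $\omega(n)\to\infty$. There is a series whose spectral density is bounded away from zero, and for which*
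$$g(n)=O\bigl(n^{1+d^2}\omega(n)\bigr),\qquad\limsup_{n\to\infty}e(n)=\infty .$$
*Its dual is invertible. When $d>0$, it satisfies $f(\lambda)\sim c_f|\lambda|^{-2d}$ as $\lambda\to0$.*

**Proof.** We may assume $\omega(n)\ge2$. Starting from $h_0=3$, apply Lemma 5 repeatedly to obtain admissible $h_j$ and integers $n_j$ with $e_{h_j+w}(n_j)>j$. Each of these inequalities persists in a closed $L^1$ ball about $h_j$, within the class of densities which are at least 2. Take the successive values of $\eta$ summable, and so small that all later terms remain in that ball.

Then $h_j$ converges in $L^1$ to a function $h\ge2$ which is bounded for $|\lambda|\ge\pi/2$. It satisfies $g_h(n)\le n\omega(n)$ for all $n$ and $e_{h+w}(n_j)>j$ for all $j$. Since $g_w(n)=O(n^{d^2})$, eq. (13) gives the stated bound for $g_{h+w}(n)$.

Multiply the series with density $(h+w)/(2\pi)$ by $(-1)^t$. This leaves $g$ and $e$ unchanged and moves the singularity of $w$ to the origin. The dual has a bounded spectral density with an integrable reciprocal, so it is invertible by Masani's condition. ◇

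## 6. CONCLUDING REMARKS

The standardized generalized variance limits the error made by truncating the inverted form. For a Gaussian series, Theorem 3 says that noninvertibility requires the past to carry at least $\frac12\log n-O(1)$ units of information about the next $n$ observations, for infinitely many $n$. By Theorem 4, the only noninvertible series which stay within $\frac12\log n+O(1)$ are those with a single moving-average unit root. Theorem 6 with $d=0$ shows that the bounded term here cannot be replaced by any sequence tending to infinity. It also shows that duality does not preserve invertibility.

Some questions remain. The best constant in (6) is at least one but has not been determined. Theorem 5 identifies the critical exponent for hyperbolic decay, but it does not decide whether $g(n)=o(n^{1+d^2})$ suffices for invertibility. The series in Theorem 6 are strongly persistent in the spectral sense when $d>0$, and no asymptotic form is claimed for their autocovariances.
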